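\documentclass[pre,onecolumn,showkeys]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{The}{Theorem}
\newcommand{\hmu}{h_\mu}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Spectral Complexity of Apparent Simplicity:\\
Finite Hidden Markov Models Realize Every Doubling Correction\\
to Exponential Entropy Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When a process has finitely many mixed states, its myopic entropy rate
$\hmu(L)$ converges as a finite sum of polynomials times exponentials. The
leading power of $L$ measures the nondiagonalizability of the slowest
contributing mode. We ask what can replace this power when only the generator
is finite. Let $0<\rho<1$ and let $\psi$ be any doubling function: a positive
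function that varies by a bounded factor on each interval $[L,2L]$. We
construct an irreducible finite-state hidden Markov model with binary output
for which $\hmu(L)-\hmu$ stays within constant factors of $\psi(L)\rho^L$. One
transition graph serves for all $\psi$, provided $\rho$ is small enough for
the given $\psi$. For models with rational probabilities, no algorithm
distinguishes convergence of order $\rho^L$ from convergence of order
$L\rho^L$, even when $\rho$ is supplied. We also exhibit growing and decaying
stretched-exponential corrections. The models are nonunifilar and specially
constructed.
\end{abstract}

\keywords{hidden Markov model, myopic entropy rate, mixed states, index,
weighted automata, undecidability}

\maketitle

{\bf
An observer who remembers only the last $L$ symbols of a time series predicts
less well than one who remembers them all. For many finite-state sources the
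penalty decays like a damped linear system, as an exponential multiplied by an
integer power of $L$. We show that finiteness of the source does not force
this form. The multiplier can be an irrational power, an iterated logarithm,
or the output of a computer program.
}

\section{Introduction}

A finite hidden Markov model (HMM) has only a few ways to lose correlation. Its
autocorrelation is a matrix element of a power of its transition matrix, and
so it is eventually a finite sum of terms $L^m\lambda^L$. Does a comparable
restriction govern how quickly its output becomes predictable?

Riechers and Crutchfield~\cite{RC1,RC2}, extending Ref.~\cite{CER}, put the two
questions on a common footing. They expressed the myopic entropy rate through
the transition operator $W$ on an observer's mixed states:
\begin{align}
\hmu(L)=\langle\delta_\pi|W^{L-1}|\mathrm{H}(W^{\mathcal A})\rangle~.
\label{eq:RC}
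\end{align}
When $W$ is a finite matrix, its spectral decomposition gives the same kinds of
terms as for correlation, with $m$ less than the index of the eigenvalue
$\lambda$. A factor of $L$ in the entropy convergence curve is then the
signature of a Jordan block.

A finite HMM often has infinitely many mixed states, however~\cite{Blackwell,JC}.
Equation~\eqref{eq:RC} still holds, and one can still try to read an index from
the curve. Which indices occur? Must there be one? Can it be calculated from the
HMM?

The general results we know of concern the exponential scale. Exponential upper
bounds on $\hmu(L)-\hmu$ hold under positivity assumptions~\cite{Birch}, for
finite $\epsilon$-machines~\cite{TC}, and for path-mergeable
HMMs~\cite{Travers}. Related synchronization rate constants can be approximated
efficiently~\cite{Berlinkov}. These results do not identify the subexponential
factor. Large-deviation theory would lead one to expect half-integer
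powers~\cite{BR}, and very slow convergence has been built from generators with
infinitely many states~\cite{TCinf}. We know of no earlier realization theorem
for this factor in finite HMMs.

We show that every doubling function occurs, up to constant factors, at every
exponential rate and with binary output (Theorem~\ref{thm:all}). In particular,
the index can be any real number, or can fail to exist. For HMMs with rational
probabilities, no algorithm tells index $1$ from index $2$
(Theorem~\ref{thm:undec}).

Several ingredients are borrowed. Storing a machine's tape in the digits of a
real number follows Moore~\cite{Moore} and Siegelmann and Sontag~\cite{SS}, who
also used real parameters to supply infinite advice. Checking unary counters
with probabilistic or weighted automata is an established route to
undecidability~\cite{Freivalds,CL,ABK}. The closest undecidability result is
that of Chistikov, Kiefer, Murawski, and Purser, on whether the ratio of two
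weighted automata is bounded~\cite{CKMP}. Realization theorems of a similar
spirit are known for multidimensional subshifts~\cite{HM}.

Two obstacles separate those ideas from entropy convergence. We must extract a
ratio from the Shannon entropies of a single stationary process. And, since
entropy averages over all words, we must control the total weight of faulty
computations.

Section~\ref{sec:myopic} reduces myopic uncertainty to a sum over matrix
products. Sections~\ref{sec:division} and~\ref{sec:counters} remove the two
obstacles in turn, and Sec.~\ref{sec:main} derives the theorems.
Section~\ref{sec:examples} gives examples and their effect on the
excess-entropy function. The Appendix lists the automata used.

\section{Myopic Uncertainty and Its Index}
\label{sec:myopic}

An HMM consists of finitely many finite nonnegative matrices $T^{(x)}$, one for
each output symbol, whose sum is stochastic. Throughout, the sum is irreducible
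and the initial state has the stationary distribution $\pi$. The HMM's
\emph{graph} is its set of labeled transitions of positive probability. We
write $T^{(w)}$ for the product along a word $w$, $S_t$ for the state that
emits $X_t$, and $X_{a:b}=X_a\cdots X_{b-1}$. Information is measured in nats.

The symbols $c$ and $C$ denote positive constants that may depend on the model
and change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$ for all
large arguments.

\subsection{Effective index}

The myopic entropy rate $\hmu(L)=\mathrm H[X_L|X_{1:L}]$ decreases to the
entropy rate $\hmu$. We track the surplus, its decrement, and its tail sum:
\begin{align*}
\Delta(L)&\equiv\hmu(L+1)-\hmu~,\\
D(L)&\equiv\Delta(L)-\Delta(L+1)=\mathrm I[X_{-1};X_L|X_{0:L}]~,\\
J(L)&\equiv\sum_{l\ge L}\Delta(l)
     =\mathrm I[X_{-\infty:0};X_{L:\infty}|X_{0:L}]~.
\end{align*}
Both identities follow from stationarity and the chain rule.

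\begin{Def}
A process has rate $\rho\in(0,1)$ and \emph{effective index} $\nu$ if
$\hmu(L)-\hmu\asymp L^{\nu-1}\rho^L$.
\end{Def}

With finitely many mixed states, $\sum_L(\hmu(L)-\hmu)z^{-L}$ is a rational
function with nonnegative coefficients. An effective index is then a positive
integer, the order of the pole at $z=\rho$.

\begin{Def}
A function $\psi:\{1,2,\ldots\}\to(0,\infty)$ is \emph{doubling} if, for some
$C$, we have $C^{-1}\le\psi(L')/\psi(L)\le C$ whenever $L\le L'\le2L$.
\end{Def}

Iterating the definition gives constants $a$ and $C$ such that:
\begin{align}
C^{-1}(L'/L)^{-a}\le\psi(L')/\psi(L)\le C(L'/L)^a\qquad\text{for }L'\ge L~.
\label{eq:potter}
\end{align}

\begin{Lem}
\label{lem:sums}
Let $\psi$ be doubling and $0<\rho<1$. If $D(L)\asymp\psi(L)\rho^L$, then
$\Delta(L)$ and $J(L)$ have this order too. If $J(L)\asymp\psi(L)\rho^L$, then
so does $\Delta(L)$.
\end{Lem}

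\begin{proof}
Equation~\eqref{eq:potter} gives
$\sum_{l\ge L}\psi(l)\rho^l\asymp\psi(L)\rho^L$, which proves the first claim.
Under the second hypothesis it gives a fixed $t$ with $J(L+t)\le J(L)/2$ for
large $L$. Since $\Delta$ is nonincreasing, $J(L)/(2t)\le\Delta(L)\le J(L)$.
\end{proof}

\subsection{The information in a matrix}

Let $N$ be a nonnegative matrix with row sums $N_{i\cdot}$, column sums
$N_{\cdot j}$, and total $|N|$. Define:
\begin{align*}
\MI(N)\equiv\sum_{i,j}N_{ij}\ln\frac{N_{ij}|N|}{N_{i\cdot}N_{\cdot j}}~,
\end{align*}
where zero entries contribute zero. This is $|N|$ times the mutual information
of the joint distribution $N/|N|$. It is homogeneous of degree one and vanishes
on matrices of rank at most one.

Mutual information is the least relative entropy to a product distribution. In
unnormalized form:
\begin{align}
\MI(N)=\min_{a_i,b_j\ge0}\sum_{i,j}
\Bigl[N_{ij}\ln\frac{N_{ij}}{a_ib_j}-N_{ij}+a_ib_j\Bigr]~,
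\label{eq:var}
\end{align}
with the minimum at $a_ib_j=N_{i\cdot}N_{\cdot j}/|N|$. Each bracket is
nonnegative and is homogeneous in the pair $(N_{ij},a_ib_j)$. Hence, deleting
rows or columns cannot increase $\MI$. Also, multiplying each entry by
$r_is_j>0$ multiplies $\MI$ by a factor between $\min r_is_j$ and
$\max r_is_j$.

\subsection{Closing an automaton}

These facts let us design a process without attending to normalization. Take
any finite family of nonnegative matrices $U^{(x)}$ on a finite state set.
Choose $\rho\in(0,1)$ so that all row sums of $\rho\sum_xU^{(x)}$ are less than
one, and use the entries of $\rho U^{(x)}$ as transition probabilities.

Now add a hub state. It moves to a uniformly chosen old state $\sigma$ while
emitting a new symbol $\mathrm{in}_\sigma$. Each old state $\sigma$ spends its
remaining probability on returning to the hub while emitting a new symbol
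$\mathrm{out}_\sigma$. We call this irreducible HMM the \emph{closure} of $U$
at $\rho$.

\begin{Lem}
\label{lem:closure}
The closure satisfies $D(L)\asymp\rho^L\sum_{|w|=L}\MI(U^{(w)})$, where $w$
runs over words in the old symbols.
\end{Lem}

\begin{proof}
We have $D(L)=\sum_{|w|=L}\MI(N_w)$, where $(N_w)_{xy}=\Pr(xwy)$ and all
symbols are allowed. Given $X_{0:L}=w$, the variables $X_{-1},S_0,S_L,X_L$ form
a Markov chain. So, $\MI(N_w)\le\MI(\operatorname{diag}(\pi)T^{(w)})$. If $w$
contains a new symbol, then $T^{(w)}$ has rank at most one and this bound is
zero. Otherwise it is at most $\rho^L\MI(U^{(w)})$.

For the lower bound, keep only the rows $\mathrm{in}_\sigma$ and the columns
$\mathrm{out}_\tau$ of $N_w$. What remains is $\rho^LU^{(w)}$, with rows and
columns multiplied by positive constants that do not depend on $w$.
\end{proof}

\section{Division by an Observer}
\label{sec:division}

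Automata add and multiply weights. We now show that conditioning on their
output also divides them.

\subsection{Quotients of automata}

A function $F$ on words over a finite alphabet $\Sigma$ is \emph{recognizable}
if $F(u)=\langle\iota|V^{(u)}|\omega\rangle$ for some finite nonnegative
matrices $V^{(x)}$ and nonnegative vectors $\iota$ and $\omega$. These data
form a weighted automaton, and the positions of their nonzero entries form its
graph. Tensor products show that pointwise products of recognizable functions
are recognizable~\cite{BeRe}.

\begin{Def}
A \emph{quotient pair} consists of recognizable functions $F$ and $G$ with
$G\ge1$ wherever $F>0$. Its partition function is:
\begin{align*}
Z(n)\equiv\sum_{|u|=n,\ F(u)>0}\frac{F(u)}{G(u)}~.
\end{align*}
\end{Def}

\begin{Prop}
\label{prop:div}
For each quotient pair there is a $\rho_0\in(0,1)$ such that, for each
$0<\rho\le\rho_0$, some HMM satisfies for all large $L$:
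\begin{align}
c\sum_{L/4\le n\le L/3}Z(n)\;\le\;\frac{D(L+3)}{\rho^L}\;\le\;
C\sum_{L/6\le n\le L}Z(n)+Ce^{-cL}\Bigl(1+\sum_{n<L/6}Z(n)\Bigr)~.
\label{eq:div}
\end{align}
The HMM's graph depends only on the graphs of the two automata. If their
weights are rational, one can compute a rational $\rho_0$ and, for rational
$\rho$, such an HMM with rational probabilities.
\end{Prop}

The rest of this section is the proof.

\subsection{Three tracks}

Add the symbols $\mathtt a$ and $\mathtt b$ and three delimiters
$\triangleright,\#,\triangleleft$ to $\Sigma$. We build matrices $U^{(x)}$ that
read the \emph{complete} words:
\begin{align}
w=\mathtt a^{t}\triangleright u_1\,\#\,u_2\triangleleft\mathtt b^{t'}~,
\qquad u_1,u_2\in\Sigma^*,\quad t,t'\ge0~,
\label{eq:complete}
\end{align}
and their contiguous subwords. Put $u=u_1u_2$, $n=|u|$, and $\ell=n+|u_1|$.

Let $\kappa\ge2$ be an integer. States $A_1$ and $A_2$ have self-loops on
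$\mathtt a$, with weights $\kappa^2$ and $\kappa^{-1}$. States $B_1$ and $B_2$
have self-loops on $\mathtt b$, with weights $\kappa^{-1}$ and $\kappa^2$.
Three disjoint tracks read $\triangleright\,u_1\#u_2\,\triangleleft$, with
these total weights:
\begin{align*}
A_1\to B_1&:\ \kappa^{-\ell}F(u)~,&
A_2\to B_2&:\ \kappa^{-\ell}F(u)~,&
A_1\to B_2&:\ \kappa^{-4\ell}F(u)G(u)^3~.
\end{align*}

A track of weight $\kappa^{-i\ell}\langle\iota|V^{(u)}|\omega\rangle$ uses two
copies of an automaton's states. The symbol $\triangleright$ enters the first
copy with weights $\iota$. That copy reads $x\in\Sigma$ by
$\kappa^{-2i}V^{(x)}$. The symbol $\#$ moves each state to its second copy with
weight one. The second copy reads $x$ by $\kappa^{-i}V^{(x)}$, and
$\triangleleft$ leaves it with weights $\omega$.

Choose $\kappa$ so large that:
\begin{enumerate}
\item[(i)] at each track state, the outgoing weights on symbols of $\Sigma$ sum
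to at most $1/2$; and
\item[(ii)] $G(u)\le\kappa^{|u|/2}$ for all nonempty $u$.
\end{enumerate}
Bounds on the norms of the automata's matrices and vectors supply such a
$\kappa$. The row sums of $\sum_xU^{(x)}$ then supply $\rho_0$. Our HMM is the
closure of $U$ at $\rho$, and the claims about its graph and rationality are
immediate. By Lemma~\ref{lem:closure}, it remains to sum $\MI(U^{(w)})$ over
words of length $L+3$.

\subsection{Complete words}

Let $w$ be as in Eq.~\eqref{eq:complete}, with $t+n+t'=L$. If $F(u)=0$, then
$U^{(w)}=0$. Otherwise its nonzero part, in rows $A_1,A_2$ and columns
$B_1,B_2$, is:
\begin{align*}
N=\begin{bmatrix}p_1&p_0\\0&p_2\end{bmatrix},\qquad
p_1=F\kappa^{2t-t'-\ell},\quad
p_2=F\kappa^{2t'-t-\ell},\quad
p_0=FG^3\kappa^{2t+2t'-4\ell}~.
\end{align*}
Set $p_3=p_1p_2/p_0$, and let $p_-$ and $p_+$ be the least and greatest of
$p_1,p_2,p_3$. We claim:
\begin{align}
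\tfrac13p_-\le\MI(N)\le2p_-\bigl(1+\ln(p_+/p_-)\bigr)~.
\label{eq:tri}
\end{align}

For the lower bound, keep only the zero entry's bracket at the minimum of
Eq.~\eqref{eq:var}. It equals
$p_1p_2/|N|=(p_1^{-1}+p_2^{-1}+p_3^{-1})^{-1}$.

For the upper bound, write out the definition:
\begin{align*}
\MI(N)=p_1\ln\Bigl(1+\frac{p_2}{p_0+p_1}\Bigr)
+p_2\ln\Bigl(1+\frac{p_1}{p_0+p_2}\Bigr)
+p_0\ln\frac{p_0|N|}{(p_0+p_1)(p_0+p_2)}~.
\end{align*}
The last term is negative. The first is at most
$p_1\ln(1+\min(p_2,p_3)/p_1)$. If $p_-=p_1$, this is at most
$p_-(1+\ln(p_+/p_-))$. Otherwise it is at most $\min(p_2,p_3)=p_-$. The second
term is symmetric, and Eq.~\eqref{eq:tri} follows.

The cross track thus appears in a denominator. When it dominates, the observer
is nearly sure of both endpoints and little shared information remains. The sum
over run lengths will replace the minimum $p_-$ by the geometric mean
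$(p_1p_2p_3)^{1/3}=F/G$.

To see this, define:
\begin{align*}
(y_1,y_2,y_3)=\bigl(t,\ t',\ \ell-\log_\kappa G(u)\bigr)~,\qquad
d=\max_iy_i-\min_iy_i~.
\end{align*}
Substitution gives $p_i=(F/G)\,\kappa^{3y_i-y_1-y_2-y_3}$ for $i=1,2,3$. The
least of these three exponents lies in $[-2d,-d]$, and $p_+/p_-=\kappa^{3d}$.
Therefore:
\begin{align}
\frac13\,\frac{F(u)}{G(u)}\,\kappa^{-2d}\le\MI(U^{(w)})
\le C\,\frac{F(u)}{G(u)}\,\kappa^{-d/2}~.
\label{eq:spread}
\end{align}

Fix $u$. The remaining choices are $t\in[0,L-n]$ and $|u_1|\in[0,n]$. We have:
\begin{align*}
2d\ge|t-t'|+\bigl|y_3-\tfrac12(L-n)\bigr|~.
\end{align*}
Here $t-t'$ moves in steps of two with $t$, and $y_3$ moves in steps of one
with $|u_1|$. So, the sum of $\kappa^{-d/4}$ over both choices is bounded,
uniformly in $u$ and $L$. Each $u$ therefore contributes at most $CF(u)/G(u)$.

If $n<L/6$, we gain more. Since $G(u)\ge1$, we have $y_3\le2n$, while
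$\max(t,t')\ge(L-n)/2$. Hence $d\ge L/12$, and the contribution has an extra
factor $\kappa^{-L/48}$.

Conversely, suppose $L/4\le n\le L/3$. By (ii), the number
$(L-3n)/2+\log_\kappa G(u)$ lies in $[0,n]$. Take $|u_1|$ to be an integer
nearest to it, and take $|t-t'|\le1$. All three $y_i$ are then within $1/2$ of
$(L-n)/2$, so $d\le1$. By Eq.~\eqref{eq:spread}, this word contributes at least
$cF(u)/G(u)$. This proves the lower bound in Eq.~\eqref{eq:div}.

\subsection{Incomplete words}

Call a path \emph{light} if it uses neither loop of weight $\kappa^2$. Every
path reads at most three delimiters. By (i), the light paths of length $L+3$
have total weight at most $CL^32^{-L}$.

Let $w$ be incomplete, with $N=U^{(w)}\ne0$. Then $w$ lacks $\mathtt a$ or
lacks $\mathtt b$. Suppose it lacks $\mathtt b$. Every path reading $w$ is then
light or starts at $A_1$. Mutual information is at most the entropy of the row
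variable, so:
\begin{align*}
\MI(N)\le\sum_iN_{i\cdot}\ln\frac{|N|}{N_{i\cdot}}
\le CL\sum_{i\ne A_1}N_{i\cdot}~.
\end{align*}
For row $A_1$ we used $x\ln(|N|/x)\le|N|-x$. For the other rows we used that
nonzero entries of $N$ lie between $e^{-CL}$ and $e^{CL}$. The last sum counts
only light paths.

If $w$ lacks $\mathtt a$, the same argument applies to columns, with $B_2$ in
place of $A_1$. Altogether, incomplete words contribute at most $CL^42^{-L}$.
This completes the proof of Proposition~\ref{prop:div}.\qed

\section{Computing with Noisy Counters}
\label{sec:counters}

We next make $Z(n)$ follow a computation. A quotient pair can penalize an
incorrect counter update, but incorrect updates still contribute to the sum.
Our remedy is to normalize the penalties exactly, so that they act as
probabilities, and to run the computation on shrinking counters, so that old
errors contract.

\subsection{Stack machines}

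A \emph{program} has a finite set of control states, an initial state $q_0$,
and access to two stacks of bits. In state $q$ it pushes a prescribed bit on a
prescribed stack. It then pops a bit $b$ from the other stack and enters state
$\delta(q,b)$.

A \emph{machine} is a program together with two infinite initial stacks and a
\emph{gain} $g(q)>0$ for each state. It runs forever, through states
$q_0,q_1,\ldots$, and accumulates the gain:
\begin{align*}
\Psi(k)\equiv g(q_1)g(q_2)\cdots g(q_k)~.
\end{align*}
Fix $\Gamma\ge1$ with $\Gamma^{-1}\le g\le\Gamma$. Binary Turing machines fit
this description: the stacks are the two halves of the tape, and the scanned
bit is kept in the control state.

Encode a stack $x_1x_2\cdots$ by the column vector $(r,1-r)^\top$, where
$r=\sum_i(2x_i+1)5^{-i}\in[1/4,3/4]$. Popping $b$ sends $r$ to $5r-2b-1$. On the
vector this acts by:
\begin{align*}
P_0=\begin{bmatrix}4&-1\\-3&2\end{bmatrix}\qquad\text{or}\qquad
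P_1=\begin{bmatrix}2&-3\\-1&4\end{bmatrix}~,
\end{align*}
and pushing $b$ acts by $P_b^{-1}$. Popping the wrong bit shifts the new value
of $r$ by $\pm2$.

Let $\theta_j\in[1/4,3/4]^4$ encode both stacks after $j$ steps. Let $M(q,b)$ be
the block-diagonal matrix that performs state $q$'s push and pops $b$. With
$\|\cdot\|$ the maximum norm, we have:
\begin{enumerate}
\item[(a)] $\|M(q,b)\|\le5$;
\item[(b)] $M(q_{j-1},b)\,\theta_{j-1}=\theta_j$ if $b$ is the bit truly popped
at step $j$; and
\item[(c)] $M(q_{j-1},b)\,\theta_{j-1}$ has a coordinate at most $-5/4$ if it
is not.
\end{enumerate}

\begin{Prop}
\label{prop:count}
For every machine there is a quotient pair with
$Z(n)\asymp\Psi(\lfloor\log_{10}n\rfloor)$. The graphs of its automata depend
only on the program.
\end{Prop}

We construct the pair and then prove the two bounds.

\subsection{Records and their weights}

For $K>1$ define:
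\begin{align}
\phi(y)\equiv\frac{K-K^{-1}}{K+K^{-1}+K^{2y}+K^{-2y}}
=\frac1{1+K^{-2y-1}}-\frac1{1+K^{-2y+1}}~,
\label{eq:phi}
\end{align}
and put $\Phi(y)=\prod_{i=1}^4\phi(y_i)$ for $y\in\mathbb R^4$. The first
expression shows that $1/\Phi$ is a positive combination of exponentials.

The second expression shows that $\Phi$ is a probability. Let
$\xi\in\mathbb R^4$ have independent logistic coordinates, each with
distribution function $(1+K^{-2y})^{-1}$. For $v\in\mathbb Z^4$, $\Phi(v-y)$ is
the probability that rounding $y+\xi$ to the nearest lattice point gives $v$.

We fix $K$ as follows. Choose $\alpha\ge1$ with $2\Gamma(0.6)^\alpha<1$. The
logistic scale is $1/(2\ln K)$, so by dominated convergence:
\begin{align}
2\Gamma\,\Ex\bigl(0.6+\|\xi\|\bigr)^\alpha\le1
\label{eq:K}
\end{align}
for all $K$ above a threshold that depends only on $\Gamma$. Take any such $K$.

A \emph{record} is a sequence $v_0,b_1,v_1,\ldots,b_k,v_k$, with $k\ge0$, of
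bits $b_j$ and nonnegative integer vectors $v_j\in\mathbb Z^4$. We require
$\|v_j\|>1000$ for $j<k$ and $\|v_k\|\le1000$. The bits are claims about what
was popped, and they may be false. They determine claimed states $\hat q_0=q_0$
and $\hat q_j=\delta(\hat q_{j-1},b_j)$, and matrices
$M_j=M(\hat q_{j-1},b_j)$.

Write a vector $v$ in unary as
$[v]=\mathtt e_1^{v(1)}\mathtt e_2^{v(2)}\mathtt e_3^{v(3)}\mathtt e_4^{v(4)}$.
A \emph{padded record} is a word:
\begin{align*}
u=[v_0]\,b_1\,[v_1]\cdots b_k\,[v_k]\,\mathtt p^i~,\qquad i\ge0~.
\end{align*}
For such a word, of total length $n$, set:
\begin{align}
F(u)=\prod_{j=1}^kg(\hat q_j)~,\qquad
\frac1{G(u)}=\Phi\Bigl(v_0-\frac{n\theta_0}{10}\Bigr)
\prod_{j=1}^k\Phi\Bigl(v_j-\frac{M_jv_{j-1}}{10}\Bigr)~.
\label{eq:FG}
\end{align}
On all other words $F=0$. The Appendix gives automata with these values, whose
graphs depend only on the program. Since $\Phi\le1$, they form a quotient pair.
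Each record whose word fits in $n$ symbols appears exactly once in $Z(n)$.

Fix a large $n$ and put:
\begin{align*}
s_j=n/10^{j+1}~,\qquad m=\lfloor\log_{10}n\rfloor-1~,
\qquad\text{so that}\quad10^{m-j}\le s_j<10^{m-j+1}~.
\end{align*}
It suffices to show $Z(n)\asymp\Psi(m)$.

For any fixed string of claimed bits, the $\Phi$ factors in Eq.~\eqref{eq:FG}
are the law of a Markov chain on $\mathbb Z^4$. It obtains $v_0$ by rounding
$s_0\theta_0+\xi_0$ and $v_j$ by rounding $M_jv_{j-1}/10+\xi_j$, where the
$\xi_j$ are independent copies of $\xi$. By (a), its distance from the
noiseless orbit satisfies:
\begin{align}
\varepsilon_j\equiv\|v_j-s_jM_j\cdots M_1\theta_0\|
\le\sum_{i=0}^j2^{i-j}\bigl(\tfrac12+\|\xi_i\|\bigr)~.
\label{eq:err}
\end{align}
Minkowski's inequality then bounds each moment of $\varepsilon_j$, uniformly in
$j$, $n$, and the bits.

\subsection{Faithful records}

For the lower bound, use the true bits. Consider the event that
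$\|\xi_j\|\le\frac12+m-j$ for all $0\le j\le m$. Its probability is at least
$\prod_{i\ge0}\Pr(\|\xi\|\le\frac12+i)$, which is positive because logistic
tails are summable.

On this event Eq.~\eqref{eq:err} gives $\varepsilon_{m-i}\le2i+4$. By (b),
every coordinate of $v_{m-i}$ lies between:
\begin{align*}
\tfrac14\,10^i-2i-4\qquad\text{and}\qquad\tfrac34\,10^{i+1}+2i+4~.
\end{align*}
The coordinates are thus positive for $i\ge2$, greater than $1000$ for $i\ge4$,
and less than $1000$ for $i=2$. Stopped when its norm is first at most $1000$,
the chain forms a record with $k\in\{m-3,m-2\}$.

This record occupies at most $2n/9+Cm^2$ symbols, so it fits when $n$ is large.
Its gain is at least $\Gamma^{-3}\Psi(m)$. Hence, $Z(n)\ge c\,\Psi(m)$.

\subsection{All records}

For the upper bound, we sum over all records, whether or not they fit.

First, the total weight of all ways to finish a record from a vector $v$, in
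any control state, is at most $(1+\|v\|)^\alpha$. If $\|v\|\le1000$, the record
has ended and this weight is one. Otherwise, for either claimed bit, the next
vector $v'$ satisfies:
\begin{align*}
1+\|v'\|\le\tfrac32+\tfrac12\|v\|+\|\xi\|
\le\bigl(1+\|v\|\bigr)\bigl(0.6+\|\xi\|\bigr)~.
\end{align*}
There are two bits, and the gain is at most $\Gamma$. Induction using
Eq.~\eqref{eq:K} gives the bound for continuations of at most any given number
of steps. Monotone convergence gives it for all continuations.

Next, classify each record by the first index $j\ge0$ at which $b_j$ is false,
or the record ends, or $j=m$. The earlier bits are true, so for each $j$ there
are at most two possible strings $b_1\cdots b_j$. In each case $s_j$ is
controlled by the error:
\begin{itemize}
\item If $b_j$ is false, then (c) and $v_j\ge0$ give
$\varepsilon_j\ge\frac54s_j$.
\item If all bits so far are true and the record ends, then
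$\|\theta_j\|\ge\frac12$ gives $\varepsilon_j\ge\frac12s_j-1000$.
\item If $j=m$, then $s_j<10$.
\end{itemize}
Thus $s_j\le C(1+\varepsilon_j)$. Since $\|M_j\cdots M_1\theta_0\|\le4$ by (a)
and (b), also $1+\|v_j\|\le C(1+\varepsilon_j)$.

Define $\beta$ by $10^\beta=2\Gamma$. The gain through step $j$ is at most:
\begin{align*}
\Gamma^2\Psi(j)\le\Gamma^{2+m-j}\Psi(m)
\le\Gamma^2\,2^{j-m}s_j^\beta\,\Psi(m)~.
\end{align*}
Multiply this by the continuation bound, and sum over $v_0,\ldots,v_j$ against
the chain's law. Each of the two bit strings contributes at most:
\begin{align*}
C\,2^{j-m}\,\Psi(m)\,\Ex(1+\varepsilon_j)^{\alpha+\beta}
\le C\,2^{j-m}\,\Psi(m)~.
\end{align*}
Summing over $j\le m$ gives $Z(n)\le C\Psi(m)$. This proves
Proposition~\ref{prop:count}.\qed

\section{Programmed Entropy Convergence}
\label{sec:main}

\subsection{From machines to processes}

Combining the two constructions makes each decade of history length correspond
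to one step of a machine.

\begin{The}
\label{thm:sim}
For every machine and every $\rho\in(0,1)$, there is an irreducible
finite-state HMM with binary output such that:
\begin{align*}
\hmu(L)-\hmu\asymp\Psi\bigl(\lfloor\log_{10}L\rfloor\bigr)\,\rho^L~.
\end{align*}
For $\rho$ below a threshold that depends on the machine, the HMM's graph can
be chosen to depend only on the program.
\end{The}

\begin{proof}
The function $\psi(L)=\Psi(\lfloor\log_{10}L\rfloor)$ is doubling. Apply
Proposition~\ref{prop:count} with every gain divided by $10$, to get
$Z(n)\asymp\psi(n)/n$.

Proposition~\ref{prop:div} supplies a threshold $\rho_0$ and an alphabet, which
we number $1,\ldots,k$. Choose $N\ge k+4$ with $\rho^N\le\rho_0$, and build that
proposition's HMM at rate $\rho^N$. Both main sums in Eq.~\eqref{eq:div} are of
order $\psi(L)$. The remaining term is negligible by Eq.~\eqref{eq:potter}.
Thus $D(L)\asymp\psi(L)\rho^{NL}$, and by Lemma~\ref{lem:sums} so is $J(L)$.

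Now encode symbol $i$ as the $N$-bit word $110^i10^{N-3-i}$. That is, replace
each transition by a path of $N$ transitions through new states, the first
carrying the original probability. The resulting HMM is irreducible. It
generates the encoded process with an independent uniform phase.

The pair $11$ occurs only at the start of a codeword, so a window of $L>N$ bits
reveals the phase. Given the phase, the window contains $\lfloor L/N\rfloor-1$
consecutive codewords and is contained in $\lfloor L/N\rfloor+2$ of them. By
the chain rule, enlarging a window cannot increase the conditional information
between its two sides. The binary process's tail sum $J'$ therefore obeys:
\begin{align*}
J\bigl(\lfloor L/N\rfloor+2\bigr)\le J'(L)
\le J\bigl(\lfloor L/N\rfloor-1\bigr)~.
\end{align*}
So $J'(L)\asymp\psi(L)\rho^L$, and Lemma~\ref{lem:sums} gives the result. For
small $\rho$ we may take $N=k+4$, and then the graph depends only on the
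program.
\end{proof}

\subsection{Every doubling correction}

The initial stacks are stored in the digits of transition probabilities. A
program that merely reads them already produces every doubling function.

\begin{The}
\label{thm:all}
For every doubling function $\psi$ and every $\rho\in(0,1)$, there is an
irreducible finite-state HMM with binary output such that:
\begin{align*}
\hmu(L)-\hmu\asymp\psi(L)\,\rho^L~.
\end{align*}
Moreover, there is one finite graph that carries such an HMM for every doubling
$\psi$ and every $\rho$ below a threshold depending on $\psi$.
\end{The}

\begin{proof}
Use the two-state program that always pops the first stack and takes the popped
bit as its new state. Choose $\Gamma>1$ such that all ratios
$\psi(10^{k+1})/\psi(10^k)$ lie in $[\Gamma^{-1},\Gamma]$. Set $g(1)=\Gamma$
and $g(0)=\Gamma^{-1}$.

Fill the first stack recursively. With $x_k=\ln\bigl(\Psi(k)/\psi(10^k)\bigr)$,
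let bit $k+1$ be $1$ if $x_k\le0$, and $0$ otherwise. The increment
$x_{k+1}-x_k$ lies in $[0,2\ln\Gamma]$ in the first case and in
$[-2\ln\Gamma,0]$ in the second. Hence $|x_{k+1}|\le\max(|x_k|,2\ln\Gamma)$,
and the $x_k$ are bounded. It follows that
$\Psi(\lfloor\log_{10}L\rfloor)\asymp\psi(L)$. Apply Theorem~\ref{thm:sim}.
\end{proof}

\subsection{The index cannot be calculated}

Theorem~\ref{thm:all} uses arbitrary real probabilities, as any theorem
realizing uncountably many behaviors must. Restricting to rational
probabilities does not restore a general method of calculation.

\begin{The}
\label{thm:undec}
There is a finite graph with binary labels that has the following property.
Fix any two distinct integers $\nu_1$ and $\nu_2$. Suppose one is given an HMM
on this graph with rational probabilities, a rational $\rho\in(0,1)$, and the
promise that the process has rate $\rho$ and effective index $\nu_1$ or
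$\nu_2$. No algorithm determines which index it has.
\end{The}

\begin{proof}
Take a binary Turing machine whose halting problem on finite inputs is
undecidable. Convert it to a program in which halting is replaced by entering
an absorbing control state. Give that state gain $10^{\nu_2-1}$, and give all
others gain $10^{\nu_1-1}$. Then $\Psi(\lfloor\log_{10}L\rfloor)$ is of order
$L^{\nu_2-1}$ if the Turing machine halts, and of order $L^{\nu_1-1}$ if it
does not.

It remains to check that the HMM of Theorem~\ref{thm:sim} can be computed from
the input and made rational. The initial stacks are eventually zero, so
$\theta_0$ is a computable rational vector. The finitely many exponents of $K$
in the Appendix are then rational. The threshold for $K$ in Eq.~\eqref{eq:K}
does not depend on the input. Take $K$ above it, equal to a power of two whose
exponent clears all their denominators.

Both automata now have rational weights. Proposition~\ref{prop:div} computes a
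rational $\rho_0$. Take $\rho=\rho_0$ and $N=k+4$ in the proof of
Theorem~\ref{thm:sim}. The resulting HMM is rational, and its graph does not
depend on the input. Determining its index would decide halting.
\end{proof}

In particular, one cannot decide between $\rho^L$, the behavior of a
diagonalizable mode, and $L\rho^L$, that of a Jordan block of size two. Each
individual $\hmu(L)$ is still computable. There is no conflict, since the
crossover occurs at a length exponential in the halting time.

\section{Examples}
\label{sec:examples}

\subsection{Singularities of the excess-entropy function}

Reference~\cite{RC2} obtains its excess-entropy spectrum from the resolvent
element $E(z)=\langle\delta_\pi|(zI-W)^{-1}|\mathrm H(W^{\mathcal A})\rangle$.
Removing the stationary pole leaves:
\begin{align*}
\widetilde E(z)\equiv E(z)-\frac{\hmu}{z-1}
=\sum_{L\ge1}\bigl(\hmu(L)-\hmu\bigr)z^{-L}~.
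\end{align*}
For the HMMs of Theorem~\ref{thm:all}, this series is analytic in $|z|>\rho$.
As $\tau\downarrow0$, Eq.~\eqref{eq:potter} gives:
\begin{align*}
\widetilde E(\rho e^\tau)\asymp\sum_{L\ge1}\psi(L)e^{-\tau L}
\asymp\sum_{L\le1/\tau}\psi(L)~.
\end{align*}

Taking $\psi(L)=L^{\nu-1}$ realizes every real effective index. For $\nu>0$ the
divergence has order $(z-\rho)^{-\nu}$, so a noninteger $\nu$ rules out
meromorphic continuation through $\rho$. Taking $\psi(L)=1/(L\ln(L+1))$ gives a
divergence of order $\ln\ln(1/\tau)$.

The function $\psi(L)=L^{\sin\ln\ln(L+2)}$ is also doubling, since $\ln\psi$
has bounded derivative with respect to $\ln L$. Its process has no effective
index: the apparent value oscillates forever between $0$ and $2$.

\subsection{Faster than every power}

Proposition~\ref{prop:div} also reaches outside the doubling class. Consider
the words
$u=\mathtt e^{v_1}0\,\mathtt e^{v_2}0\cdots\mathtt e^{v_k}0\,\mathtt p^i$, and
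put $v_0=0$. Set $F(u)=2^k$ and $1/G(u)=\prod_{j=1}^k\phi(v_j-v_{j-1}-1)$, with
$F=0$ on other words. The expansion in the Appendix shows that this is a
quotient pair.

The $\phi$ factors are the law of a random walk with steps $1+\eta$, where
$\Pr(\eta=i)=\phi(i)$. Choose $K$ so large that $\phi(0)\ge3/4$ and
$\Ex\,100^{-\eta}\le10/9$. For large $n$, the word with $v_j=j$ and
$k=\lfloor\sqrt n\rfloor$ shows that $Z(n)\ge(3/2)^{\lfloor\sqrt n\rfloor}$.

For the upper bound, each $k$ contributes at most $2^k$. Suppose
$k\ge\sqrt{8n}$ and the word fits in $n$ symbols. Then some $j\ge k/2$ has
$v_j\le2n/k\le j/2$. Markov's inequality gives $\Pr(v_j\le j/2)\le9^{-j}$, so
such a $k$ contributes at most $C(2/3)^k$. Hence $Z(n)\le C2^{\sqrt{8n}}$.

Inserting these bounds in Eq.~\eqref{eq:div} and summing $D$ gives a finite HMM
for which, at large $L$:
\begin{align*}
\rho^Le^{c\sqrt L}\le\hmu(L)-\hmu\le\rho^Le^{C\sqrt L}~.
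\end{align*}
Here $\widetilde E(z)$ diverges at $\rho$ faster than a pole of any order.

\subsection{Smaller than every power}

Let $\Sigma=\{-1,+1\}$, and let $Y_0=0,Y_1,\ldots,Y_n$ be the partial sums of
$u$. Set:
\begin{align*}
F(u)=2^{-n}~,\qquad
G(u)=\Bigl(\sum_{i=0}^n2^{Y_i}\Bigr)\Bigl(\sum_{i=0}^n2^{-Y_i}\Bigr)~.
\end{align*}
Each factor of $G$ is recognized by a two-state automaton that guesses $i$.
With $R=\max_iY_i-\min_iY_i$, we have $2^R\le G\le(n+1)^22^R$. Moreover,
$Z(n)=\Ex[1/G]$ for simple random walk.

Donsker and Varadhan~\cite{DV} showed that, for this walk,
$-n^{-1/3}\ln\Ex\,2^{-R}$ has a finite positive limit.
Proposition~\ref{prop:div} then gives a finite HMM for which, at large $L$:
\begin{align*}
\rho^Le^{-CL^{1/3}}\le\hmu(L)-\hmu\le\rho^Le^{-cL^{1/3}}~.
\end{align*}

\section{Conclusion}

Correlation and myopic uncertainty share one catalog of behaviors when the
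mixed states are finite in number. Under the weaker assumption that the
generator is finite, the two separate. Every process constructed here has an
autocorrelation with finitely many modes. Its entropy convergence can
nevertheless carry any doubling correction, and for rational models its
effective index is not computable.

The results have definite limits. They fix the correction only up to constant
factors. The HMMs are large, nonunifilar, and finely tuned, and we make no
claim about typical models. The last two examples show that doubling functions
do not exhaust the possibilities, but we have not characterized the rest. Nor
have we determined how few states suffice, or whether the exponential rate
itself can be made to oscillate.

\appendix

\section{Automata for the Records}

This appendix gives automata for the functions in Eq.~\eqref{eq:FG}.

\subsection{The numerator}

A deterministic finite automaton checks that a word has the form of a padded
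record. To test $\|v_j\|>1000$, it counts each run of symbols up to $1001$. It
also tracks the claimed control state. Reading a bit $b$ in claimed state $q$
has weight $g(\delta(q,b))$, and all other allowed transitions have weight one.
This recognizes $F$.

\subsection{The denominator}

By Eq.~\eqref{eq:phi}:
\begin{align*}
\frac1{\Phi(y)}=\sum_{\sigma\in\{-1,0,1\}^4}c_\sigma K^{2\sigma\cdot y}~,
\qquad
c_\sigma=\frac{(K+K^{-1})^{\#\{i:\,\sigma(i)=0\}}}{(K-K^{-1})^4}>0~.
\end{align*}
Expand every factor of $G$ and collect the exponents of each $v_j$:
\begin{align}
G(u)=\sum_{\sigma_0,\ldots,\sigma_k}K^{-|u|\,\sigma_0\cdot\theta_0/5}
\prod_{j=0}^kc_{\sigma_j}K^{\lambda_j\cdot v_j}~,
\label{eq:expand}
\end{align}
where $\lambda_j=2\sigma_j-\frac15M_{j+1}^\top\sigma_{j+1}$ for $j<k$ and
$\lambda_k=2\sigma_k$.

The automaton's states are tuples $(\sigma_0,\sigma,q,f)$. The forecast $f$ is
either ``end'' or a pair $(b,\sigma')$. Put $\lambda=2\sigma$ in the first case
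and $\lambda=2\sigma-\frac15M(q,b)^\top\sigma'$ in the second. The nonzero
weights are:
\begin{enumerate}
\item States with $\sigma=\sigma_0$ and $q=q_0$ have initial weight $c_\sigma$.
\item The symbol $\mathtt e_i$ loops with weight $K^{\lambda(i)}$, and
$\mathtt p$ loops with weight one.
\item If $f=(b,\sigma')$, the bit $b$ leads with weight $c_{\sigma'}$ to
$(\sigma_0,\sigma',\delta(q,b),f')$, for every forecast $f'$.
\item Every transition above is further multiplied by
$K^{-\sigma_0\cdot\theta_0/5}$.
\item States with forecast ``end'' have final weight one.
\end{enumerate}

On a padded record, the accepting paths correspond one-to-one with the
sequences $\sigma_0,\ldots,\sigma_k$. Their weights are the terms of
Eq.~\eqref{eq:expand}. The automaton's values on other words do not matter,
since $F$ vanishes there.

All the listed weights are positive. Both graphs are therefore independent of
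$K$, the gains, and the initial stacks. The stacks enter only through the
factor in item~4.

\end{document}
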